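# SHARP CLOSING DEPTH FOR CERTIFIED MAXIMUM-CONSENSUS ROTATION AVERAGING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Maximum-consensus rotation averaging can be certified by subdividing $\mathrm{SO}(3)$ until two integer bounds on the optimum meet. Anonymous (2026) proved that they meet for all but finitely many tolerances, at a depth governed by an instance margin for which no bound was given. We determine this depth. On every graph with $M$ noisy measurements, at a fixed tolerance and any outlier rate, the global bracket closes within $\log_2M+O(1)$ levels, with an exponential tail. The bound is optimal up to the additive constant on every graph of sufficient average degree in which a constant fraction of the measurements are uniform outliers, even for a solver that is handed an optimal solution. Without noise, the worst-case depth on $N$ nodes is $2^{\Theta(N)}$ for data of bounded bit size. Deciding whether all measurements can be explained is then complete for the existential theory of the reals, already at a tolerance of $5^\circ$. The logarithmic bound makes noisy instances of bounded treewidth exactly and certifiably solvable in polynomial time with high probability.

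## 1 INTRODUCTION

A certifying algorithm is useful only if its certificate arrives after a reasonable amount of work. For subdivision methods, the first quantity to control is the resolution at which the bounds meet. This is delicate when the objective is a count, because an arbitrarily small change in the data can move the optimum by a whole unit.

We study this question for robust rotation averaging. Given relative rotations on the $M$ edges of a graph with $N$ nodes, the task is to find orientations that explain as many measurements as possible within a tolerance $\varepsilon$. Anonymous (2026) encloses the optimum between the values of two Markov random fields (MRFs) on an octree. The main result of that paper, its Theorem 4, concerns instances whose optimum is constant for tolerances within some $\delta>0$ of $\varepsilon$. It shows that the two values coincide after $\lceil\log_2(2\rho_0/\min\{\delta,\varepsilon\})\rceil$ levels, where $\rho_0$ is the initial cell radius.

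That theorem gives no bound in terms of the size of the problem. The margin $\delta$ depends on exponentially many non-convex fitting problems, one for each edge subset. We show that it can be as small as $2^{-2^{N-3}}$.

Our route to a useful bound is to vary one measurement at a time. With the others fixed, a measurement raises the optimum exactly when it lies in a certain union of $\varepsilon$-balls. The centres of these balls are hard to compute, but every union of $\varepsilon$-balls has a boundary of controlled size. We make three contributions:

1. **An explicit closing depth.** Under noise, the expected width of the bracket at cell radius $\rho$ is $O(M\rho)$, so it closes within $\log_2M+O(1)$ levels (Theorem 2). No margin, ground truth, connectivity or restricted search region is assumed.
2. **A matching converse.** With sufficiently many uniform outliers, the upper end alone needs $\log_2M-O(1)$ levels, whatever the graph (Theorem 4 and Corollary 5).
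3. **The worst case.** For $L$-bit data, the upper end is exact after $L\,2^{O(N)}$ levels, including at the exceptional tolerances. An outerplanar instance needs $2^{N-3}-O(1)$ levels (Theorem 6). The decision problem is $\exists\mathbb R$-complete (Theorem 7).

Section 4 transfers these bounds to the solver with pruning and derives the polynomial-time consequence.

## 2 RELATED WORK

**Consensus maximisation and certification.** Subdivision of angle-axis space goes back to Hartley & Kahl (2009). Chin et al. (2018) prove hardness results for consensus maximisation with linear residuals. The bracket for many coupled rotations, its staircase analysis and the pruning rule are due to Anonymous (2026), the closest work to ours. We use that construction unchanged. Semidefinite methods such as SE-Sync (Rosen et al., 2019) certify a least-squares objective instead.

**Margins under perturbation.** Our upper bound is a smoothed analysis in the sense of Spielman & Teng (2004). Fixing all random inputs but one is the device behind the isolation lemma (Mulmuley et al., 1987), the gap bounds of Beier & Vöcking (2006), and the condition estimates of Dunagan et al. (2011). Those results concern linear objectives or constraints. Erickson et al. (2020) obtain logarithmic precision for nonlinear problems by perturbing either a witness or a monotone resource. The second method would apply here if the tolerance itself were drawn at random. We keep the tolerance fixed and use only the noise in the measurements.

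**Parallel sets.** Boundary estimates for unions of equal Euclidean balls are due to Stachó (1976), Jog (2020) and Nayar (2021), building on a lemma of Kneser. Lemma 1 adapts these ideas, including the use of Voronoi cells, to densities on $\mathrm{SO}(3)$.

**Algebraic precision and treewidth.** Repeated squaring is the standard source of doubly exponential numbers, as in Khachiyan's semidefinite example (see Ramana, 1997). Encoding arithmetic in geometric constraints is the standard route to $\exists\mathbb R$-hardness (Schaefer, 2013). Our part is to realise both with rotation constraints of a single fixed radius. Discretisation on a tree decomposition gives approximately feasible solutions of polynomial programs (Bienstock & Muñoz, 2018). Theorem 2 makes this approach exact for noisy consensus problems.

## 3 THE CLOSING DEPTH, BOUNDED FROM BOTH SIDES

### 3.1 Problem: how many levels are needed?

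Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple graph with $N$ nodes and $M\ge1$ edges. An edge $e=(i,j)$ carries a measurement $\tilde R_e\in\mathrm{SO}(3)$. Write $d$ for the angular metric and $\mu$ for Haar probability measure. For $\boldsymbol R\in\mathrm{SO}(3)^N$ put

$$r_e(\boldsymbol R)=d(\tilde R_e,R_jR_i^\top),\qquad C_\tau(\boldsymbol R)=\sum_e\mathbf 1[r_e(\boldsymbol R)\le\tau],\qquad g(\tau)=\max_{\boldsymbol R}C_\tau(\boldsymbol R).$$

Throughout, $0<\varepsilon\le40^\circ$ and $C^*=g(\varepsilon)$. Angles in formulas are in radians.

For $1\le k\le M$, the *breakpoint* $\tau_k$ is the minimum over $\boldsymbol R$ of the $k$-th smallest residual. Thus $g(\tau)\ge k$ if and only if $\tau_k\le\tau$. The *right margin* is $\delta_+=\tau_{C^*+1}-\varepsilon>0$, with $\delta_+=\infty$ if $C^*=M$.

**The bracket.** Let $R(v)=\exp([v]_\times)$. Tile $[-\pi,\pi]^3$ by a uniform grid of cubes, halve the side $s$ times, and discard the cubes that miss the ball $\|v\|\le\pi$. The remaining $n_s$ cubes are the level-$s$ *cells*. Their radius is $\sqrt3$ times their half-side, and we denote it by $\rho_s=2^{-s}\rho_0$. Note that $\rho_0\le\sqrt3\pi$ and $n_s\le(\sqrt3\pi/\rho_s)^3$.

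Every node may take every cell. Let $\mathcal X_s$ be the set of configurations of cell centres, which we identify with labellings. The two MRF optima are

$$V_s=\max_{\boldsymbol R\in\mathcal X_s}C_\varepsilon(\boldsymbol R),\qquad U_s=\max_{\boldsymbol R\in\mathcal X_s}C_{\varepsilon+2\rho_s}(\boldsymbol R).$$

We call $C_{\varepsilon+2\rho_s}$ the *inflated count* of a labelling. We use three facts from Anonymous (2026, Lemmas 1–2, Theorems 3–4 and their proofs).

- **(F1)** $d(R(u),R(v))\le\|u-v\|$. Moving every node by at most $\rho$ changes each residual by at most $2\rho$.
- **(F2)** $g(\varepsilon-2\rho_s)\le V_s\le C^*\le U_s\le g(\varepsilon+2\rho_s)$.
- **(F3)** Replacing all cells of a labelling by their parents does not decrease its inflated count. In particular, $U_s$ is non-increasing.

We study two depths:

$$\underline S=\min\{s:U_s=C^*\},\qquad \overline S=\inf\{s:V_t=U_t\text{ for all }t\ge s\}.$$

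At depth $\underline S$, the upper end first certifies an optimal solution supplied from outside. From depth $\overline S$ on, the grid supplies both the solution and its certificate. Clearly $\underline S\le\overline S$. Proofs are collected in Appendix A.

### 3.2 Noise closes the bracket at logarithmic depth

Call a probability law on $\mathrm{SO}(3)$ *$\Lambda$-regular* if it has a Haar density bounded above by a $C^1$ function $F$ with

$$\int\Big(\frac3\varepsilon F+\|\nabla F\|\Big)\,d\mu\le\Lambda .$$

The standard analogue of Gaussian noise of scale $\sigma$ about a rotation $Y$ is the *Langevin law*, whose density is proportional to $\exp(\cos d(\cdot,Y)/\sigma^2)$.

**Lemma 1 (Thin shells).** *If $X$ has a $\Lambda$-regular law, then for every finite non-empty $K\subset\mathrm{SO}(3)$ and every $t>0$,*

$$\Pr[\varepsilon<d(X,K)\le\varepsilon+t]\le\Lambda t .$$

*A law with density at most $\phi$ is $(3\phi/\varepsilon)$-regular. A Langevin law of scale $\sigma$ is $(3/\varepsilon+\sqrt3/\sigma)$-regular.*

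The bound does not depend on the size of $K$, so no union bound over labellings is needed.

**Theorem 2 (Closure without a margin assumption).** *Let $\mathcal G$ be any graph. Suppose that the conditional law of each measurement, given all the others, is almost surely $\Lambda$-regular. Then at every level $s$,*

$$\mathbb E[U_s-V_s]\le2\Lambda M\rho_s,\qquad \Pr[\overline S>s]\le4\Lambda M\rho_s .$$

*In particular, with probability at least $1-\eta$, we have $V_s=C^*=U_s$ at all levels $s\ge\log_2(4\Lambda M\rho_0/\eta)$.*

For example, an adversary may choose the graph and a rotation for every edge, including mutually consistent outliers, after which each edge receives independent Langevin noise. Take the parameters of the sparse benchmark of Anonymous (2026): $M=1815$, $\varepsilon=5^\circ$, $\sigma=1^\circ$ and a $30^\circ$ root grid. The global bracket then closes by level 26 with probability at least $0.99$.

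### 3.3 Logarithmic depth is necessary

A small margin does not obviously force a deep search, because rounding to centres might use up the entire inflation $2\rho_s$. A suitable rounding always leaves a constant fraction unused.

**Lemma 3 (The right margin determines the upper depth).** *There is an absolute constant $c\in(0,1/120]$ such that $U_s\ge g(\varepsilon+c\rho_s)$ for every instance and level. Consequently,*

$$2\rho_s<\delta_+\ \Longrightarrow\ U_s=C^*\ \Longrightarrow\ c\rho_s<\delta_+ .$$

Uniform outliers make the right margin small on every graph.

**Theorem 4 (Lower bound).** *Suppose that $m\ge32N$ measurements are Haar-distributed, independently of each other and of the remaining measurements, which are arbitrary. Then, for an absolute constant $\kappa$ and every $s$,*

$$\Pr[\underline S\le s]\le\frac{\kappa}{\varepsilon^2m\rho_s}.$$

*If $\varepsilon\le10^\circ$, the condition $m\ge5N$ suffices.*

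**Corollary 5 (Sharp depth).** *Fix $\varepsilon,\sigma,\rho_0$ and $q>0$. On any graph, let the measurements be independent. Let at least $\max\{qM,32N\}$ of them be Haar-distributed, and let the others be Langevin of scale $\sigma$ about arbitrary rotations. Then for all $t\ge0$,*

$$\Pr\big[\log_2M-t\le\underline S\le\overline S\le\log_2M+t\big]\ge1-O(2^{-t}).$$

*The implied constant depends only on $\varepsilon,\sigma,\rho_0,q$.*

In this model the closing radius is of order $1/M$. Neither the topology of the graph nor knowledge of an optimal solution changes it by more than a constant factor.

### 3.4 What happens without noise?

Fix a real algebraic number $\vartheta$. An instance has *bit size $L$* if $\cos\varepsilon$ and all entries of the measurements are polynomials in $\vartheta$, of degree less than that of $\vartheta$, with $L$-bit rational coefficients. Rational data are a special case.

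**Theorem 6 (Worst-case depth).**

*(a) Every instance of bit size $L$ has $\underline S\le L\,2^{O(N)}$, whether or not $\varepsilon$ is a breakpoint. If it is not, then also $\overline S\le L\,2^{O(N)}$. The constants depend only on $\vartheta$.*

*(b) For every $\varepsilon$ and every $N\ge4$, there is an instance on an outerplanar graph with $N$ nodes such that $\varepsilon$ is not a breakpoint and*

$$\delta_+\le2^{-2^{N-3}},\qquad \underline S\ge2^{N-3}+\log_2(c\rho_0).$$

*The measurements come from a set of five rotations, independent of $N$, with entries in $\mathbb Q(\cos\varepsilon,\sin\varepsilon)$.*

Part (a) identifies $C^*$ at a level known in advance, even when the lower end never catches up. When $\cos\varepsilon$ is algebraic, as for $5^\circ$, the instances in (b) have bounded bit size, so the worst-case depth is $2^{\Theta(N)}$.

Part (b) also shows why Theorem 2 asks for noise on all edges. Optimal counts add when two graphs are glued at one node. Attaching $O(\log M)$ noise-free edges to any instance can therefore raise its depth to at least $M$.

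The obstruction goes beyond octrees. Recall that $\exists\mathbb R\supseteq\mathrm{NP}$ is the class of problems reducible in polynomial time to the real solvability of polynomial equations and inequalities.

**Theorem 7 (Exact complexity).** *Fix $\varepsilon=\pi/k$ for an integer $k\ge5$. Given a graph, rational rotation matrices and an integer $C$, deciding whether $C^*\ge C$ is $\exists\mathbb R$-complete. This holds even for $C=M$.*

Unless $\mathrm{NP}=\exists\mathbb R$, no encoding of solutions always gives a short, efficiently checkable proof that a count is attained. Under the hypothesis of Theorem 2, in contrast, an optimal solution has $3\log_2(\Lambda M/\eta)+O(1)$ bits per node with probability $1-\eta$.

## 4 CONSEQUENCES FOR THE SOLVER

Algorithm 1 of Anonymous (2026) maintains an incumbent configuration. At each level it maximises the inflated count over the active cells, breaks ties by $C_\varepsilon$, and updates the incumbent with the result. It stops if this maximum equals the incumbent's count. Otherwise it keeps the incumbent's cells and every cell whose admissible upper bound exceeds that count, and subdivides them.

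**Proposition 8 (Depth with pruning).** *Start this algorithm with all root cells, and solve each level exactly. Whatever heuristics supply or improve its incumbents, its stopping level $T$ satisfies $\underline S\le T\le\overline S$.*

Corollary 5 and Theorem 6(b) therefore apply to that solver as well. On graphs of bounded treewidth, which include sliding-window graphs with a fixed window, each level can also be solved efficiently.

**Corollary 9 (Polynomial-time global certification).** *Assume the hypothesis of Theorem 2, and let a tree decomposition of width $b$ with $O(N)$ bags be given. There is a deterministic algorithm whose output is always a certified global maximiser of $C_\varepsilon$. For every $\eta\in(0,1)$, with probability at least $1-\eta$ it stops after*

$$O_b\big((N+M)(\Lambda M/\eta)^{3b+3}\big)$$

*residual comparisons and integer operations.*

## 5 CONCLUSION

The consensus bracket closes at depth $\log_2M+O(1)$ for noisy measurements with uniform outliers, and at depth $2^{\Theta(N)}$ in the worst case. These bounds concern resolution. On general graphs, solving a single level may still take exponential time, and the exponent in Corollary 9 is large. Our lower bounds concern the global bracket and do not apply to heuristically restricted regions. We have not optimised $c$ or $\kappa$, and we leave open whether Theorem 7 extends to other tolerances.

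## REPRODUCIBILITY STATEMENT

The paper contains no experiments. Besides textbook facts, the proofs use (F1)–(F3), a bound of Jeronimo et al. (2013), and a completeness result of Schaefer (2013). The last two are stated where they are applied.

## A PROOFS

**Common tools.** Polar coordinates about $p\in\mathrm{SO}(3)$ are given by $pR(r\theta)$, with $0<r<\pi$ and $\theta\in S^2$. Writing $d\theta$ for the uniform probability measure on $S^2$,

$$d\mu=w(r)\,dr\,d\theta,\qquad w(r)=(1-\cos r)/\pi .$$

The function $w$ is increasing, and $w'/w=\cot(r/2)\le2/r$. A ball of radius $r$ has mass $\mathrm{vol}(r)=(r-\sin r)/\pi$.

Both probabilistic theorems use a leave-one-out identity. Let $\mathcal X$ be a non-empty compact set of configurations, and give each edge $f$ its own tolerance $t_f$. Let $G$ be the maximum over $\mathcal X$ of $\sum_f\mathbf 1[r_f\le t_f]$, and let $G_{-e}$ be the same maximum with $e=(i,j)$ omitted. Put

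$$K_e=\{R_jR_i^\top:\boldsymbol R\in\mathcal X\text{ attains }G_{-e}\}.$$

Counts are upper semicontinuous, so $K_e$ is non-empty and compact. Neither $K_e$ nor $G_{-e}$ depends on $\tilde R_e$ or $t_e$. A configuration scores $G_{-e}+1$ exactly when it attains $G_{-e}$ and also explains $e$. Hence

$$G=G_{-e}+\mathbf 1[d(\tilde R_e,K_e)\le t_e].\tag{1}$$

### A.1 Proof of Lemma 1 (thin shells)

*Idea.* Inside a Voronoi cell of $K$, the shell meets each ray from the site in an interval of length at most $t$.

*Step 1 (rays).* Fix $p\in K$ and consider the Voronoi cell $\{x:d(x,K)=d(x,p)\}$. If it contains $pR(r\theta)$ and $r'<r$, then $d(pR(r'\theta),K)\ge r-(r-r')=r'$. So the cell meets each ray in an initial segment $[0,b(\theta)]$. Distinct cells overlap in proper algebraic subsets of $\mathrm{SO}(3)$, which have measure zero.

*Step 2 (one ray).* Let $\chi(r)=\min\{r/\varepsilon,1\}$. Then $(\chi w)'\le w/\varepsilon+2\chi w/r\le3w/\varepsilon$. For $\varepsilon\le r\le b(\theta)$,

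$$F(r,\theta)w(r)=\int_0^r(F\chi w)'\le\int_0^{b(\theta)}\Big(\|\nabla F\|+\frac3\varepsilon F\Big)w .$$

Integrate over $r\in(\varepsilon,\varepsilon+t]\cap[0,b(\theta)]$ and over $\theta$, and sum over $p$. The integral of $F$ over the shell is then at most $\Lambda t$.

*Step 3 (examples).* For a bounded density take $F=\phi$. For a Langevin density $f$ take $F=f$, which is smooth because $\cos d(\cdot,Y)$ is affine in the matrix entries. The radial Laplacian gives

$$\Delta\cos r=-\cos r-\cot(r/2)\sin r=-1-2\cos r\ge-3 .$$

By Cauchy–Schwarz and integration by parts,

$$\Big(\int\|\nabla f\|\,d\mu\Big)^2\le\int f\|\nabla\log f\|^2d\mu=-\int f\,\Delta\log f\,d\mu\le3/\sigma^2.\qquad\square$$

### A.2 Proof of Theorem 2 (closure without a margin assumption)

*Idea.* The two ends maximise over the same finite set, so we can pass from one to the other by inflating one edge at a time.

*Step 1 (telescoping).* Number the edges $1,\dots,M$. Let $G^{(e)}$ be the optimum over $\mathcal X_s$ when the first $e$ edges have tolerance $\varepsilon+2\rho_s$ and the others have tolerance $\varepsilon$. Then $G^{(0)}=V_s$ and $G^{(M)}=U_s$. The problems defining $G^{(e-1)}$ and $G^{(e)}$ share $G_{-e}$ and $K_e$, so (1) gives

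$$G^{(e)}-G^{(e-1)}=\mathbf 1[\varepsilon<d(\tilde R_e,K_e)\le\varepsilon+2\rho_s].$$

*Step 2 (conditioning).* The finite set $K_e$ is determined by the other measurements. Conditioning on them and applying Lemma 1 bounds the expectation of each increment by $2\Lambda\rho_s$. Summing gives $\mathbb E[U_s-V_s]\le2\Lambda M\rho_s$.

*Step 3 (integrality).* Each $U_t-V_t$ is a non-negative integer. Therefore

$$\Pr[\overline S>s]\le\sum_{t\ge s}\mathbb E[U_t-V_t]\le4\Lambda M\rho_s.\qquad\square$$

### A.3 Proof of Lemma 3 (the right margin determines the upper depth)

*Idea.* Rounding costs nearly $2\rho$ only if two rounding errors are nearly opposite and both nearly of length $\rho$. Away from the origin, curvature lets us shorten the error. Near the origin, we confine long errors to four directions, no two of them opposite.

*Step 1 (reduction).* Write $\rho=\rho_s=\sqrt3h$. For all $\rho$ up to an absolute constant $\rho_*\le1$, we will assign to each rotation $R$ a cell centre $\hat R$ so that the errors $E=R^\top\hat R$ of any two rotations satisfy

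$$d(E,E')\le(2-c')\rho,\tag{2}$$

with an absolute constant $c'\in(0,1/120]$. By bi-invariance, $d(\hat R_j\hat R_i^\top,R_jR_i^\top)=d(E_j,E_i)$. Rounding a maximiser of $C_{\varepsilon+c'\rho}$ then gives $U_s\ge g(\varepsilon+c'\rho)$.

If $\rho_s>\rho_*$, pass to the first level of radius at most $\rho_*$. That radius exceeds $\rho_*/2$, so (F3) gives $U_s\ge g(\varepsilon+c'\rho_*/2)$. Thus $c=c'\rho_*/(2\sqrt3\pi)$ works at all levels. The two implications in the lemma follow from this bound and (F2).

*Step 2 (constants).* Uniformly for $\|v\|\le\pi$,

$$R(v)^\top R(v+\xi)=R\big(J(v)\xi+O(\|\xi\|^2)\big),$$

where the Jacobian $J$ of the exponential map is continuous and $J(0)=I$. Splitting $\xi$ into parts parallel and perpendicular to $v$,

$$\|J(v)\xi\|^2=\|\xi_\parallel\|^2+\Big(\frac{\sin(\|v\|/2)}{\|v\|/2}\Big)^2\|\xi_\perp\|^2 .$$

Choose $r_0\in(0,1)$ such that $\|J(v)-I\|\le1/20$ for $\|v\|\le r_0$. Put $\varkappa=\sin(r_0/2)/(r_0/2)<1$. Choose $\eta\in(0,1/20]$ with $\sqrt{(2+\varkappa^2)/3}\le1-2\eta$, and put $c'=\eta/6$. Finally, take $\rho_*$ small in terms of $r_0$ and $\eta$.

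Represent each rotation by a vector $v$ with $\|v\|\le\pi$, and fix a cell containing $v$.

*Step 3 (away from corners).* Suppose $v$ is at $\ell_\infty$-distance at least $\eta h$ from every corner of its cell. Round it to the centre. Some coordinate moves by at most $(1-\eta)h$, so by (F1),

$$d(E,I)\le h\sqrt{3-\eta}\le(1-c')\rho .$$

In the remaining cases $v=p+y$, where $p$ is a grid corner and $\|y\|_\infty<\eta h$. The cubes around $p$ have centres $p+h\omega$ with $\omega\in\{\pm1\}^3$.

*Step 4 (near a corner, with $\|v\|>r_0$).* Let $v_l$ be a coordinate of largest absolute value. The four cubes with $\omega_l=-\operatorname{sgn}v_l$ contain the point $p+2h\omega_le_l$. Since $|v_l|\ge\|v\|/\sqrt3$, for $h\le r_0/10$ we have $\|v+2h\omega_le_l\|\le\|v\|-h$. As $\|y\|<h$, that point lies in the open $\pi$-ball. Hence all four cubes are cells.

Two distinct sign vectors among these four have inner product $\pm1$, so their Gram matrix has largest eigenvalue $4$. One of them therefore has $\|\omega_\parallel\|^2\le2$. Round to the corresponding centre. Then

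$$d(E,I)\le h\sqrt{2+\varkappa^2}+\eta\rho+O(h^2)\le(1-\eta)\rho+O(h^2)\le(1-c')\rho .$$

*Step 5 (near a corner, with $\|v\|\le r_0$).* All eight cubes are cells. Among the four sign vectors with $\omega_1\omega_2\omega_3=1$, choose one maximising $\langle\omega,y\rangle$. Each vector $\pm e_l$ is the average of two of these four, so $\langle\omega,y\rangle\ge\|y\|_\infty$. Hence

$$d(E,I)^2\le\|h\omega-y\|^2\le3h^2-2h\|y\|_\infty+3\|y\|_\infty^2\le\rho^2 .$$

Moreover, $E=R(z)$ for some $z$ with $\|z-h\omega\|\le\rho/10+O(h^2)$.

*Step 6 (pairs).* If at least one of two rotations is rounded in Step 3 or 4, the triangle inequality through $I$ gives (2). If both are rounded in Step 5, their sign vectors differ in at most two places. By (F1),

$$d(E,E')\le\sqrt8\,h+\rho/5+O(h^2)\le1.9\rho,$$

which again gives (2). $\square$

### A.4 Proof of Theorem 4 and Corollary 5 (sharp depth)

*Idea.* Let $D$ be the distance from a given tolerance to the nearest breakpoint. Its sensitivities to the individual measurements sum to at most one. Every rejected outlier can be moved so as to make $D$ vanish, so on average it contributes a sensitivity at least proportional to $D$. Many rejected outliers therefore force $D$ to be small.

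Let $O$ be the set of the $m$ Haar edges, and condition on the other measurements. Put $t=c\rho_s$ and $\tau=\varepsilon+t/2\le\varepsilon+5^\circ$. For $x=(\tilde R_e)_{e\in O}$ define $D(x)=\min_k|\tau_k(x)-\tau|$.

*Step 1 (total sensitivity).* Every residual is 1-Lipschitz in $x$ for the metric $\max_ed(x_e,x'_e)$. So is every $\tau_k$, and so is $D$. By Rademacher's theorem, $D$ is differentiable almost everywhere. At such a point, move each $x_e$ at unit speed along its own partial gradient. This shows

$$\sum_{e\in O}\|\nabla_eD\|\le1.\tag{3}$$

*Step 2 (one outlier).* Use (1) with $\mathcal X=\mathrm{SO}(3)^N$ and all tolerances equal to $\tau$. Let

$$Z_e=\mathbf 1[d(x_e,K_e)>\tau]=\mathbf 1[G=G_{-e}].$$

Fix all measurements except $x_e$, choose $p\in K_e$, and put $k=G_{-e}+1\le M$. By (1), $\tau_k>\tau$ exactly when $Z_e=1$.

Suppose $Z_e=1$ at $x_e=pR(r\theta)$. Then $r>\tau$ and $\tau_k>\tau$. At the point $pR(\tau\theta)$ on the same ray, $\tau_k\le\tau$. By continuity, $D$ vanishes somewhere between the two points. Thus, for almost every $\theta$ and all $r$,

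$$(DZ_e)(r,\theta)\le\int_\tau^\pi\|\nabla_eD(r',\theta)\|\,dr'\le\frac1{w(\tau)}\int_0^\pi\|\nabla_eD(r',\theta)\|\,w(r')\,dr' .$$

Integrate against $w(r)\,dr\,d\theta$, and then over the other Haar measurements. This gives $\mathbb E[DZ_e]\le\mathbb E\|\nabla_eD\|/w(\tau)$. With $Z=\sum_{e\in O}Z_e$, inequality (3) yields

$$\mathbb E[DZ]\le1/w(\tau)\le7/\varepsilon^2.\tag{4}$$

*Step 3 (many outliers are rejected).* If an optimal configuration rejects $e$, then $G_{-e}=G$ and $Z_e=1$. So $Z<m/4$ implies that some configuration explains at least $3m/4$ edges of $O$ at tolerance $\tau$.

Round that configuration to a fixed maximal $r$-separated subset of $\mathrm{SO}(3)$, which has at most $1/\mathrm{vol}(r/2)$ points. By (F1) and a union bound over rounded configurations and edge subsets,

$$\Pr[Z<m/4]\le\mathrm{vol}(r/2)^{-N}\,2^m\,\mathrm{vol}(\tau+2r)^{3m/4}.$$

In general $\tau\le45^\circ$, and we take $r=22.5^\circ$. Since $\mathrm{vol}(11.25^\circ)>e^{-8}$ and $\mathrm{vol}(90^\circ)<1/5$, the bound is at most $e^{8N-m/2}$.

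If $\varepsilon\le10^\circ$, then $\tau\le15^\circ$, and we take $r=15^\circ$. Since $\mathrm{vol}(7.5^\circ)>e^{-9.1}$ and $\mathrm{vol}(45^\circ)<1/40$, the bound is at most $e^{9.1N-2.07m}$.

Under the respective hypotheses on $m$, both bounds are at most $e^{-m/4}$.

*Step 4 (conclusion).* If $\underline S\le s$, then $U_s=C^*$ by (F3). Lemma 3 gives $g(\varepsilon+t)=g(\varepsilon)$, so no breakpoint lies in $(\varepsilon,\varepsilon+t]$ and $D\ge t/2$. By (4) and Markov's inequality,

$$\Pr[\underline S\le s]\le\Pr[DZ\ge tm/8]+e^{-m/4}\le\frac{56}{c\,\varepsilon^2m\rho_s}+\frac4m .$$

Since $\varepsilon^2\rho_s<3$, Theorem 4 holds with $\kappa=56/c+12$.

*Step 5 (the corollary).* In the setting of Corollary 5, all laws are $\Lambda$-regular with $\Lambda=3/\varepsilon+\sqrt3/\sigma$. For any $t\ge0$, Theorems 2 and 4 give

$$\Pr[\overline S>\log_2M+t]\le8\Lambda\rho_0\,2^{-t},\qquad\Pr[\underline S<\log_2M-t]\le\frac{\kappa\,2^{-t}}{\varepsilon^2q\rho_0}.\qquad\square$$

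### A.5 Proof of Theorem 6 (worst-case depth)

*Idea.* Part (a) is an algebraic separation bound. In part (b), two tangent balls force a node to the identity, whereas an overlap of order $\alpha^2$ lets it move by $\alpha$. A chain of such pairs squares the required overlap at every link.

*Step 1 (separation, part (a)).* We use Theorem 1 of Jeronimo et al. (2013) in the following weakened form. Let a subset of $\mathbb R^n$, $n\ge2$, be defined by $\ell$ polynomial equations and weak inequalities. Suppose that these polynomials and an objective polynomial have integer coefficients of absolute value at most $H$ and degrees at most an even number $\nu$. If the minimum of the objective on a compact connected component is non-zero, then its absolute value is at least

$$\big(16\max\{H,2n+2\ell\}\,\nu^n\big)^{-n2^n\nu^n}.$$

Fix $k$ with $\tau_k\ne\varepsilon$, and choose $k$ edges whose minimax residual is $\tau_k$. Take as variables the $9N$ entries of $\boldsymbol R$, a number $z\in[-1,1]$, and a variable fixed to $\vartheta$ by its minimal polynomial and an isolating interval. Impose $R_i^\top R_i=I$ and $\det R_i=1$ on all nodes, and

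$$\operatorname{tr}(\tilde R_e^\top R_jR_i^\top)\ge1+2z$$

on the chosen edges. The feasible set is compact. The minimum of $\cos\varepsilon-z$ on it is $\cos\varepsilon-\cos\tau_k\neq0$.

Clear denominators in each polynomial, which scales the objective by at most $2^{O(L)}$. Then $n=9N+2$, $\nu=O(1)$, $\ell=O(N^2)$ and $H=2^{O(L)}$. Applying the cited bound to a component containing a minimiser gives

$$|\tau_k-\varepsilon|\ge|\cos\varepsilon-\cos\tau_k|\ge2^{-L2^{O(N)}}.$$

This always applies to $\tau_{C^*+1}$ when $C^*<M$. It also applies to $\tau_{C^*}$ when $\varepsilon$ is not a breakpoint. Part (a) now follows from (F2).

*Step 2 (the instance for part (b)).* Put $n=N-3$. Take a hub $*$ joined by spokes to all nodes of the path $0,1,\dots,n+1$. This graph is outerplanar. Let $a_t=e_1$ for even $t$ and $a_t=e_2$ for odd $t$, and put $A_t=R(\varepsilon a_t)$. The measurements are:

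- $A_t$ on the path edge $(t,t+1)$, for $0\le t\le n$;
- $A_t$ on the spoke $(*,t)$, for $1\le t\le n$;
- $A_n^\top$ on the spoke $(*,n+1)$;
- $P=R(\varepsilon'a_0)$ on the spoke $(*,0)$, with $\varepsilon'\in(\varepsilon,2\varepsilon)$ chosen in Step 5.

By right-invariance we may assume $R_*=I$.

*Step 3 (not all edges can be explained).* Suppose they can. Consecutive terms of

$$A_n^2,\quad A_nR_n,\quad R_{n+1},\quad A_n^\top$$

are then at most $\varepsilon$ apart, while the ends are $3\varepsilon<\pi$ apart. The shortest geodesic between the ends is unique, so $A_nR_n=A_n$ and $R_n=I$.

If $R_{t+1}=I$ and $1\le t<n$, the same argument applied to $A_t^2,\ A_tR_t,\ I$ gives $R_t=I$. Hence $R_1=I$. Now $A_0P,\ A_0R_0,\ I$ has two steps of length at most $\varepsilon$, but its ends are $\varepsilon+\varepsilon'>2\varepsilon$ apart. This contradiction shows $\tau_M>\varepsilon$.

*Step 4 (coordinates).* Identify $x\in\mathbb R^3$ with a pure quaternion, and let $Q(x)$ be the rotation represented by $1+x$. Then $d(Q(x),I)\le2\|x\|$. Define $B(x,y)=y-x+x\times y$. Quaternion multiplication gives

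$$(1+y)(1-x)=1+\langle x,y\rangle+B(x,y).\tag{5}$$

Thus $Q(y)Q(x)^\top=Q\big(B(x,y)/(1+\langle x,y\rangle)\big)$ whenever $\langle x,y\rangle\ne-1$.

Put $\lambda=\cot(\varepsilon/2)>1$. For a unit vector $a$ and $x\ne0$,

$$\langle a,x\rangle\ge\tfrac\lambda2\|x\|^2\ \Longrightarrow\ d(Q(x),R(\varepsilon a))<\varepsilon.\tag{6}$$

Indeed, the cosine of half this distance is $\cos(\varepsilon/2)\,(1+\langle a,x\rangle/\lambda)/\sqrt{1+\|x\|^2}$, and $1+\|x\|^2/2>\sqrt{1+\|x\|^2}$. The hypothesis of (6) is preserved when $x$ is divided by a number at least $1$.

*Step 5 (a near-solution).* For $0\le t\le n$ set

$$\alpha_t=\frac{2^{-2^t}}{4\lambda},\qquad x_t=\alpha_ta_{t+1}+\lambda\alpha_t^2a_t,\qquad R_t=Q(x_t).$$

Then $\|x_t\|^2\le2\alpha_t^2\le1$, these norms decrease with $t$, and $\alpha_{t+1}=4\lambda\alpha_t^2$. Since $\langle a_t,x_t\rangle=\lambda\alpha_t^2$, implication (6) gives $d(R_t,A_t)<\varepsilon$.

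In particular, we can choose $\varepsilon'$ so close to $\varepsilon$ that $d(R_0,P)<\varepsilon$, with $\tan((\varepsilon'-\varepsilon)/2)$ rational. This choice does not depend on $n$, and $P$ has entries in $\mathbb Q(\cos\varepsilon,\sin\varepsilon)$.

For $t<n$, the vectors $x_t$ and $x_{t+1}$ lie in the non-negative quadrant of the $e_1e_2$-plane. Their inner product is non-negative, and their cross product is perpendicular to that plane. Hence

$$\langle a_t,B(x_t,x_{t+1})\rangle=\alpha_{t+1}-\lambda\alpha_t^2=3\lambda\alpha_t^2,\qquad\|B(x_t,x_{t+1})\|^2\le3\|x_t\|^2\le6\alpha_t^2 .$$

By (5) and (6), the edge $(t,t+1)$ has residual less than $\varepsilon$.

*Step 6 (the last node).* With $R_{n+1}=A_n^\top$, every edge except $(n,n+1)$ has residual less than $\varepsilon$. With $R_{n+1}=I$, every edge has residual at most $\varepsilon+2\|x_n\|\le\varepsilon+2^{-2^n}$. Together with Step 3,

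$$\tau_{M-1}<\varepsilon<\tau_M\le\varepsilon+2^{-2^n}.$$

So $\varepsilon$ is not a breakpoint and $\delta_+\le2^{-2^n}$. Lemma 3 gives the bound on $\underline S$. $\square$

### A.6 Proof of Theorem 7 (exact complexity)

*Idea.* On the sphere of unit quaternions, a path of $k$ explained edges reaches exactly a hemisphere, provided it cannot change sign on the way. Two opposite hemispheres give an equation, and the cross product in (5) supplies multiplication.

*Step 1 (membership).* Use the rotation constraints of Step 1 in A.5, and define $\cos(\pi/k)$ by its minimal polynomial and an isolating interval. Introduce a $0/1$ variable for each edge, and require these variables to sum to at least $C$. Multiply each inequality $\operatorname{tr}(\tilde R_e^\top R_jR_i^\top)-1-2\cos\varepsilon\ge0$ by its variable. This system is solvable exactly when $C^*\ge C$.

*Step 2 (the gadget).* Put $\beta=\pi/(2k)\le\pi/10$, and let $\angle$ be the great-circle distance on unit quaternions. An edge $(i,j)$ with measurement quaternion $a$ is explained exactly when

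$$\angle(aq_i,q_j)\le\beta\quad\text{or}\quad\angle(aq_i,q_j)\ge\pi-\beta.\tag{7}$$

Let $n\in\{-1,0,1\}^3\setminus\{0\}$ be a pure quaternion, let $\gamma$ be a rational scalar, and put $a=(n-\gamma)/\|n-\gamma\|$. The rotation matrix of $a$ is rational. For $\gamma$ near $0$ and $p$ near $1$, let $\zeta_l(\gamma,p)$, $0\le l\le k$, divide the shorter arc from $a$ to $p$ into $k$ equal parts. The points $\zeta_l(0,1)$ are spaced $\beta$ apart.

Set $b_1=a$. For $2\le l\le k-1$, fix a rational unit quaternion $b_l$ within $\beta/4$ of $\zeta_l(0,1)$. The gadget from a node $i$ to a different node $j$ has new nodes $z_1,\dots,z_{k-1}$, and we write $z_k=j$. For each $1\le l\le k-1$ it has an edge $(i,z_l)$ with measurement $b_l$ and an edge $(z_l,z_{l+1})$ with measurement $1$.

*Step 3 (what the gadget enforces).* There is $\gamma_0>0$, depending only on $k$, such that for $|\gamma|\le\gamma_0$ and $p=q_j\bar q_i$:

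- (i) if $\angle(p,1)\le2\beta$ and all gadget edges are explained, then $\langle a,p\rangle\ge0$;
- (ii) if $\angle(p,1)\le\gamma_0$ and $\langle a,p\rangle\ge0$, then the new nodes can be placed so that all gadget edges are explained.

By right-invariance assume $q_i=1$, and write $z_l$ also for the quaternion at node $z_l$, so that $z_k=p$.

For (i), choose signs so that $\angle(z_l,b_l)\le\beta$ for $l<k$. For small $\gamma_0$ we have $\angle(a,\zeta_0(0,1))\le\beta/4$. Every $z_l$ with $1\le l\le k$ is then within $9\beta/4$ of $\zeta_l(0,1)$. Hence $\angle(z_l,z_{l+1})<6\beta<\pi-\beta$, and (7) forces $\angle(z_l,z_{l+1})\le\beta$. Adding these distances to $\angle(a,z_1)\le\beta$ gives $\angle(a,p)\le k\beta=\pi/2$.

For (ii), take $z_l=\zeta_l(\gamma,p)$. All steps have length at most $\beta$, including the step from $a$ to $z_1$. By continuity, $\angle(z_l,b_l)\le\beta$ for $2\le l<k$ when $\gamma_0$ is small. There are finitely many $n$, so one $\gamma_0$ serves all of them.

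*Step 4 (equations).* Create a hub, normalised to $q=1$, and *main nodes*, each joined to the hub by an edge with measurement $1$. When these edges are explained, each main node has a representative $(1+x)/\|1+x\|$ within $\beta$ of $1$. We identify the node with $x$. The distance hypothesis of (i) then holds for all pairs among the hub and the main nodes.

By (5), two gadgets with parameters $\pm(n,\gamma)$ from the hub to $x$ enforce $\langle n,x\rangle=\gamma$. Two gadgets with parameters $(\pm e_l,0)$ from $x$ to $y$ enforce $B(x,y)_l=0$. These equations implement arithmetic as follows.

- *Copying.* Force an auxiliary main node $v$ onto the $l$-th axis. Then $B(v,x)_l=x_l-v_l$, so $B(v,x)_l=B(v,y)_l=0$ enforces $x_l=y_l$.
- *Variables and constants.* Represent a variable $X$ by a node with $x_1=x_2=x_3$. By copying, any coordinate of any main node can be set equal to $X$. The equation $x_1=\gamma$ gives any rational constant with $|\gamma|\le\gamma_0$.
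- *Addition.* On a node $x=(X,Y,Z)$ impose $x_1+x_2-x_3=0$.
- *Multiplication.* On nodes $x=(X,0,Z)$ and $y=(0,Y,0)$ impose $B(x,y)_3=XY-Z=0$.

*Step 5 (reduction).* It is $\exists\mathbb R$-complete to decide whether a family of integer polynomials of degree at most two has a common zero in the unit ball (Schaefer, 2013). Add a slack variable and the equation $\sum_i\xi_i^2=1$, so that the question becomes plain solvability and every solution has $|\xi_i|\le1$.

Fix a rational $\gamma_1>0$ with $4\gamma_1\le\min\{\gamma_0,\beta\}$. Substitute $X_i=\gamma_1\xi_i$ and homogenise with a variable $X_0=\gamma_1$. After scaling, each polynomial equation reads $\sum f_{ij}X_iX_j=0$, with rational coefficients satisfying $\sum|f_{ij}|\le\gamma_1$. Introduce a variable for every coefficient, product and partial sum. The result is an equivalent system of polynomial size that uses only the operations of Step 4. In any solution, all its variables have absolute value at most $\gamma_1$.

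Build the corresponding graph, which is simple. If all edges can be explained, (i) yields a solution of the system. Conversely, a solution places all main nodes at vectors of norm at most $\sqrt3\gamma_1$. The hub edges are then explained, and every relevant $p$ has $\angle(p,1)\le2\sqrt3\gamma_1\le\gamma_0$. By (ii), all gadgets can be completed. So $C^*=M$ exactly when the system is solvable. $\square$

### A.7 Proof of Proposition 8 and Corollary 9 (the solver)

*Idea.* Pruning never removes an ancestor of a labelling whose inflated count beats the incumbent.

*Step 1 (survival).* Suppose the run reaches level $s$. Consider a level-$s$ labelling whose inflated count exceeds every incumbent count at earlier levels. By (F3), the same holds for all its ancestors. If an ancestor is active, the admissible bound of each of its cells exceeds the incumbent count, so these cells are kept. By induction from the root, the labelling is active at level $s$.

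*Step 2 ($T\ge\underline S$).* If $s<\underline S$, a labelling attaining $U_s>C^*$ is active by Step 1. The computed upper end exceeds $C^*$, so the run cannot stop.

*Step 3 ($T\le\overline S$).* Suppose the run reaches level $s=\overline S$. No labelling has inflated count above $U_s=C^*$. If the incumbent entering this level is optimal, its cells are active, so the computed upper end is $C^*$ and the run stops.

Otherwise, Step 1 shows that a labelling attaining $V_s=C^*$ is active. The computed upper end is again $C^*$, and the tie-break returns a configuration of count $C^*$. The run stops in this case too. This proves Proposition 8.

*Step 4 (bounded treewidth).* Start from the single root cube. For $s=0,1,\dots$, compute $V_s$, a maximiser for it, and $U_s$ by the standard dynamic program on the tree decomposition. This costs $O_b((N+M)n_s^{b+1})$ operations. Stop when $V_s=U_s$, which certifies the maximiser by (F2).

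Let $s$ be the first level with $\rho_s\le\eta/(2\Lambda M)$. By Theorem 2, the algorithm has stopped by this level with probability at least $1-\eta$. Since $\Lambda\ge3/\varepsilon>1$, we have $s\ge1$, so $\rho_s>\eta/(4\Lambda M)$ and $n_s\le8^s\le(22\Lambda M/\eta)^3$. The cost bounds of the levels form a geometric series, which proves Corollary 9. $\square$
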